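# Feasibility of underdetermined complementarity problems under a dimension-free leverage condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic polynomial-time algorithm will be presented for computing a feasible solution of a Mathematical Program with Complementarity Constraints (MPCC) with affine constraints and rational data. It requires an interior point of the linear relaxation at which every complementary variable has leverage score at most $10^{-10}$. This bound does not depend on the size of the problem, and no monotonicity or matrix class is assumed. Such a point will be shown to be the average of four strictly complementary feasible solutions, which the algorithm finds. For a linear objective, one of them is therefore at least as good as the interior point. If $10^{-10}$ is replaced by any constant larger than $1/2$, deciding feasibility is NP-complete. The algorithm combines minimum-norm Newton corrections with descent on a barrier merit function. Blocks of complementary variables of any size will be treated under a weighted form of the condition. The constants are of theoretical interest only.

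*Keywords:* Complementarity Problems, Underdetermined Systems, Leverage Scores, Discrepancy, Polynomial-time Algorithms.

## 1. Introduction

The feasible set of an MPCC with affine constraints [12, 15] is described by

$$Ax+Bw+Dv+Cy=q,\qquad x\ge 0,\ w\ge 0,\ v\ge 0, \tag{1}$$

$$x_kw_k=0,\quad k=1,\dots,n, \tag{2}$$

where $x,w\in\mathbb R^n$, $v\in\mathbb R^p$, $y\in\mathbb R^m$ and $q\in\mathbb R^r$. System (1) is the *linear relaxation*. We write $z=(x,w,v)\in\mathbb R^N$ and $M=[A\ B\ D]$. A solution of (1) with $z>0$ is called *interior*.

Andreani, Júdice, Martínez and Martini [3] attack the underdetermined case of (1)–(2), and its nonlinear version, with interior minimum-norm Newton steps. They also look for feasible solutions that reach a target objective value. Their method is fast near a solution with a full row-rank Jacobian, but it may end at a stationary point that is not feasible. They remark that the problem is NP-hard and yet often easy. This raises the question studied here: when does a surplus of variables guarantee that a feasible solution exists and can be found efficiently?

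The usual polynomial cases of linear complementarity rest on matrix classes [9, 13]. A recent relaxation scheme for general systems is given in [2]. Problem (1)–(2) is also a colorful linear program [5]. When each color class alone contains the target in its convex hull, colorful problems can be solved approximately [17] and, by a recent result, exactly in expected polynomial time [18]. In the same setting, [19] cancels well-spread vectors with weights close to one, which is the closest in spirit to our approach. For (1)–(2), however, that hypothesis would ask every single pair of columns to solve all the equations.

Our condition is read from the minimum-norm Newton step. Let $(z^0,y^0)$ be interior, let $Z_0=\operatorname{diag}(z^0)$, and let $P$ be the orthogonal projector onto

$$\mathcal R=\{Z_0M^\top\pi:\ C^\top\pi=0\}.$$

The point $z=Z_0u$ satisfies the equations in (1) for some $y$ if and only if $P(u-e)=0$. In that case we take

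$$y=y^0-C^\dagger M(z-z^0). \tag{3}$$

If variable $j$ is set to zero, the minimum-norm relative correction that restores the equations is $Pe_j$. Its squared length is the *leverage*

$$P_{jj}=\max\{t_j^2:\ t\in\mathcal R,\ \|t\|\le1\}. \tag{4}$$

The leverages add up to at most $r$. Small leverage thus says that the system is underdetermined around every variable, and not only in total.

We will prove that, if $P_{jj}\le10^{-10}$ for the $2n$ complementary variables, then $(z^0,y^0)$ is the average of four solutions of (1)–(2), computable in polynomial time. The interior point is part of the input. The pairing of the variables is arbitrary, and $n$ may be a fixed multiple of $r$. The essential feature is that the bound does not deteriorate with $r$. Under such a bound, a random choice of the zero variables may fail with probability tending to one (Section 5).

The difficulty is that one choice of zero variables must achieve two things. The remaining columns must stay well conditioned, which is a problem of Kadison–Singer type [16]. The Newton correction must be small in every coordinate, which is a problem of Komlós type. We solve both problems with the same signs. Two groups of variables are then made to correct each other, and this removes the residual exactly.

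The signing procedure owes much to earlier work. It uses the matrix barrier of [6], a self-consistent correction in the manner of Lehner's formula [14], the treatment of large rows of [7], and the quadratic reserve of [4]. Its two barriers are modelled on the potential methods announced in 2026 for the Komlós problem [11] and for the algorithmic Kadison–Singer problem [10]. An existence theorem covering both problems was announced in [1]. These three references are quoted from memory, so we prove everything that we need. We claim no novelty for either discrepancy bound separately. Our contribution is the feasibility theorem and the simultaneous algorithmic form of the bounds that it requires.

Section 2 studies the stationary points of the merit function. Section 3 describes the signing algorithm and bounds its running time. Feasible solutions are computed in Section 4. Section 5 discusses the hypothesis, and Section 6 contains conclusions.

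**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and $^\dagger$ is the Moore–Penrose pseudoinverse. The vector of ones is $e$ and the coordinate vectors are $e_j$. All input data are rational, and running times count bit operations.

## 2. Stationary points of a barrier merit function

In this section and the next one we are given $\varepsilon\in(0,1]$, vectors $a_k,b_k\in\mathbb R^d$ for $k=1,\dots,n$, and a matrix $R$ with $n$ columns, such that

$$\sum_k a_ka_k^\top\preceq I,\qquad \sum_k b_kb_k^\top\preceq I,\qquad \|a_k\|,\ \|b_k\|,\ \|Re_k\|\le\varepsilon. \tag{5}$$

We seek signs $\sigma_k$ for which $\sum\sigma_ka_ka_k^\top$, $\sum\sigma_kb_kb_k^\top$ and $R\sigma$ are all small. Put

$$c=10^4,\qquad \lambda=\frac1{8c^2},\qquad \kappa=\frac{\varepsilon}{2n}.$$

We work with fractional signs $\xi\in(-1,1)^n$. Only the components in a set $\mathcal A$ of *active* indices may change.

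**Matrix barriers.** Given $\omega\in\mathbb R^n$ and $J\subseteq\mathcal A$, define

$$G=\Big(400\varepsilon I-\sum_{k=1}^n\omega_ka_ka_k^\top\Big)^{-1},\qquad h_k=a_k^\top Ga_k,\qquad \psi_k=2-\xi_k^2,$$

$$g_k=\omega_k-\xi_k-c\psi_kh_k,\qquad \Phi_1=\operatorname{tr}G+\sum_{k\in J}\frac1{g_k}.$$

Only the $\omega_k$ with $k\in J$ are variables. The functions $\Phi_2,\Phi_3,\Phi_4$ are obtained by replacing $\xi$ with $-\xi$, or $a_k$ with $b_k$, or both. Each has its own $\omega$ and $J$.

**Row barrier.** Let $E$ be the matrix with the rows of $R$ and of $-R$, divided by $800\varepsilon$. Its columns have squared norm at most $1/(32c)$. Each row $E_i$ has a set $J_i\subseteq\mathcal A$. Define $f_i\in\mathbb R^n$ by $f_{ik}=E_{ik}^2$ for $k\in J_i$ and $f_{ik}=0$ otherwise, and put $V_i=\sum_kf_{ik}$.

A row is either *held*, in which case $J_i=\mathcal A$, or *released*. A released row has a constant $\alpha_i$ and the functions

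$$\ell_i=\alpha_i-\sum_{k\in J_i}E_{ik}\xi_k,\qquad \beta_i=\ell_i^2-c\sum_kf_{ik}(1-\xi_k^2).$$

We define

$$K_0=\sum_{i\text{ released}}\frac{f_if_i^\top}{\beta_i^2},\qquad K=K_0+\frac1c\sum_{i\text{ held}}\operatorname{diag}(f_i),\qquad \Phi_0=e^\top(\lambda I-K)^{-1}e.$$

The bound on the columns of $E$ gives

$$K_0\preceq K\preceq K_0+\tfrac{\lambda}{4}I. \tag{6}$$

**The merit function** is

$$\Psi=\Phi_0+\Phi_1+\Phi_2+\Phi_3+\Phi_4+n-\|\xi\|^2.$$

A *state* consists of all the vectors, sets and constants above. It is *admissible* if $\xi\in(-1,1)^n$, each $G$ is positive definite, $g_k>0$ for $k\in J$, $\ell_i,\beta_i>0$ for released rows, and $K\prec\lambda I$. In that case $\Psi\ge\Phi_0\ge n/\lambda\ge1$. A direction in the space of variables is *allowed* if its $\xi$-part $s$, extended by zeros outside $\mathcal A$, satisfies $E_is=0$ for every held row.

The sets are updated by four rules.

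- **R1.** If $k\in\mathcal A$ and $|\xi_k|\ge1-\kappa$, remove $k$ from $\mathcal A$ and from all the sets $J$ and $J_i$.
- **R2.** If $k\in J$ and $\omega_k\ge1$ in a matrix barrier, remove $k$ from that $J$.
- **R3.** If a held row has $V_i\le1/(4c)$, release it, choosing $\alpha_i$ so that $\ell_i=1$.
- **R4.** If a released row has $cf_{ik}>V_i$, remove $k$ from $J_i$.

When an index leaves the set $J_i$ of a released row, $\alpha_i$ is adjusted so that $\ell_i$ keeps its value. A state is *reduced* if no rule applies.

**Lemma 2.1.** *The rules preserve admissibility and do not increase $\Psi$.*

*Proof.* In a matrix barrier the rules only delete positive terms. Rules R1 and R4 do not decrease any $\beta_i$ or increase any $f_{ik}$, so they do not increase any entry of the nonnegative matrix $K$. Hence neither its spectral radius nor $\Phi_0=\sum_{j\ge0}\lambda^{-j-1}e^\top K^je$ increases. Under R3 we have $\beta_i\ge3/4$, and

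$$f_if_i^\top/\beta_i^2\preceq\tfrac{16}{9}V_i\operatorname{diag}(f_i)\preceq\tfrac1c\operatorname{diag}(f_i).$$

So $K$ does not increase in the semidefinite order. □

**Lemma 2.2.** *Let $Q$ be a positive semidefinite quadratic form on $\mathbb R^l$ with $Q(e_k)\le\nu_k$ for all $k$. Then $Q(s)\le8\sum_k\nu_ks_k^2$ on a subspace of codimension at most $l/8$.*

*Proof.* The form does not depend on the coordinates with $\nu_k=0$. In the remaining coordinates $\sqrt{\nu_k}s_k$ its trace is at most $l$. Hence at most $l/8$ eigenvalues exceed $8$. □

The next theorem shows that $\Psi$ has no second-order stationary point among the reduced admissible states with an active index.

**Theorem 2.3.** *Consider a reduced admissible state with $\mathcal A\ne\emptyset$. Suppose that $\partial\Psi/\partial\omega_k\le1/4$ for every variable $\omega_k$ of the four matrix barriers. Then there is an allowed unit direction $\chi$ such that*

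$$\chi^\top\nabla^2\Psi\,\chi\le-\frac1{110\Psi^2}.$$

*Proof.* Let $n'=|\mathcal A|$. We move $\xi$ to $\xi+\tau s$ and each $\omega$ to $\omega+\tau\zeta$, with a separate $\zeta$ for each barrier. One dot and two dots denote the Taylor coefficients of $\tau$ and $\tau^2$. We will impose homogeneous linear conditions under which all the $\ddot\Phi_j$ are nonpositive.

*(a) Matrix barriers.* By symmetry it is enough to consider $\Phi_1$. All sums run over $J$. Put $\mu_k=g_k^{-2}$. Since R2 does not apply, $g_k+c\psi_kh_k=\omega_k-\xi_k<2$. As $\psi_k\ge1$, this gives

$$ch_k\le c\psi_kh_k<2,\qquad \mu_k>1/4. \tag{7}$$

Let $\Gamma=\sum\zeta_ka_ka_k^\top$. Then $\dot h_k=a_k^\top G\Gamma Ga_k$ and $\ddot h_k=a_k^\top G\Gamma G\Gamma Ga_k\ge0$. By the Cauchy–Schwarz inequality,

$$\dot h_k^2\le h_k\ddot h_k. \tag{8}$$

We impose the $|J|$ conditions $\dot g_k=0$, that is,

$$\zeta_k=(1-2c\xi_kh_k)s_k+c\psi_k\dot h_k. \tag{9}$$

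Define

$$S=\sum\mu_kh_ks_k^2,\qquad Y=G\Big(I+c\sum\mu_k\psi_ka_ka_k^\top\Big)G,$$

$$Q(\zeta)=\operatorname{tr}(Y\Gamma G\Gamma)=\operatorname{tr}(G\Gamma G\Gamma G)+c\sum\mu_k\psi_k\ddot h_k.$$

Under (9),

$$\ddot\Phi_1=Q(\zeta)-2c\sum\mu_k\xi_ks_k\dot h_k-cS.$$

By (8), $2|s_k\dot h_k|\le\frac12h_ks_k^2+2\ddot h_k$. Therefore

$$\ddot\Phi_1\le3Q(\zeta)-\tfrac c2S. \tag{10}$$

Direct differentiation gives $\partial\Psi/\partial\omega_k=a_k^\top Ya_k-\mu_k$. By the hypothesis and (7), $a_k^\top Ya_k\le2\mu_k$. Thus $Q(e_k)=h_k\,a_k^\top Ya_k\le2\mu_kh_k$. By Lemma 2.2, at most $n'/8$ further conditions ensure that

$$Q(\zeta)\le16\sum\mu_kh_k\zeta_k^2.$$

On the other hand, (7)–(9) give

$$\zeta_k^2\le50s_k^2+2c^2\psi_k^2h_k\ddot h_k\le50s_k^2+4c\psi_k\ddot h_k. \tag{11}$$

Since $h_k<2/c$, we obtain $Q(\zeta)\le800S+(128/c)Q(\zeta)$. Hence $Q(\zeta)\le1000S$, and (10) yields $\ddot\Phi_1\le0$.

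We also need the size of $\zeta$. We have $\mu_k\le\Psi^2$, so $S\le(2/c)\Psi^2\|s\|^2$. By (11) and (7),

$$\|\zeta\|^2\le50\|s\|^2+16Q(\zeta)\le54\Psi^2\|s\|^2. \tag{12}$$

*(b) Row barrier.* Each held row has $V_i>1/(4c)$, and the sum of all the $V_i$ is at most $n'/(32c)$. So at most $n'/8$ conditions make the direction allowed.

From now on $i$ runs over the released rows. Testing $K_0\preceq\lambda I$ on the indicator vector of $\mathcal A$ gives

$$\sum_iV_i^2/\beta_i^2\le\lambda n'. \tag{13}$$

We have

$$\dot\beta_i=\sum_{k\in J_i}(2cf_{ik}\xi_k-2\ell_iE_{ik})s_k,\qquad \ddot\beta_i\ge c\sum_kf_{ik}s_k^2.$$

Put

$$\rho=(\lambda I-K)^{-1}e,\qquad \pi_i=\frac{(f_i^\top\rho)^2}{\beta_i^3},\qquad \nu_k=\sum_i\pi_if_{ik},\qquad Q_0(s)=\sum_i\frac{\pi_i\dot\beta_i^2}{\beta_i}.$$

Expanding the inverse and the functions $\beta_i^{-2}$, we get

$$\ddot\Phi_0=\rho^\top\ddot K\rho+(\dot K\rho)^\top(\lambda I-K)^{-1}\dot K\rho,\qquad \rho^\top\ddot K\rho\le3Q_0(s)-2c\sum_k\nu_ks_k^2.$$

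The vector $\dot K\rho$ is a combination of the vectors $f_i/\beta_i$ with coefficients $-2\dot\beta_i(f_i^\top\rho)/\beta_i^2$. Since $K_0\preceq\lambda I$, it follows that $\|\dot K\rho\|^2\le4\lambda Q_0(s)$.

As R4 does not apply, $\|f_i\|^2\le V_i^2/c$. By (13), $\operatorname{tr}K_0\le\lambda n'/c$. By (6), at most $4n'/c$ eigenvalues of $K$ exceed $\lambda/2$. We require $\dot K\rho$, which is linear in $s$, to be orthogonal to the corresponding eigenvectors. Then

$$\ddot\Phi_0\le11Q_0(s)-2c\sum_k\nu_ks_k^2. \tag{14}$$

By (13), at most $c^2\lambda n'=n'/8$ rows have $\beta_i<cV_i$. For these rows we require $\dot\beta_i=0$. For every other row,

$$\ell_i^2\le\beta_i+cV_i\le2\beta_i,\qquad c^2f_{ik}\le cV_i\le\beta_i.$$

So the square of the coefficient of $s_k$ in $\dot\beta_i$ is at most $8c^2f_{ik}^2+8\ell_i^2f_{ik}\le24\beta_if_{ik}$. Apply Lemma 2.2 to the part of $Q_0$ formed by these other rows. After at most $n'/8$ more conditions, $Q_0(s)\le192\sum\nu_ks_k^2$. Now (14) gives $\ddot\Phi_0\le0$.

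*(c) Conclusion.* There is one condition (9) for each variable $\zeta_k$. The number of all the other conditions is at most $(7/8+4/c)n'<n'$. Hence a nonzero direction satisfies them all. By (12), its part $s$ is nonzero and its squared norm is at most $217\Psi^2\|s\|^2$. Because of the term $-\|\xi\|^2$, the second derivative of $\Psi$ along it is at most $-2\|s\|^2$. Normalizing this direction completes the proof. □

## 3. Signing algorithm and polynomial convergence

The initial state has $\xi=0$ and $\omega=200\varepsilon e$ in each matrix barrier. All index sets are $\{1,\dots,n\}$ and all rows are held. Then $0\prec G\preceq I/(200\varepsilon)$, $g_k\ge100\varepsilon$ and $K\preceq\lambda I/4$. So this state is admissible, and its value $\Psi_0$ is bounded by a polynomial in $n$, $d$ and $1/\varepsilon$.

**Lemma 3.1.** *There is an integer $L\ge110\Psi_0^2+1/\kappa$, given by a fixed polynomial in $n$, $d$ and $\lceil1/\varepsilon\rceil$, with the following property. Within distance $1/L$ of a reduced admissible state with $\Psi\le\Psi_0$, all points are admissible and the first three derivatives of $\Psi$ have norm at most $L$.*

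*Proof.* At such a state $\|G\|\le\Psi_0$ and $1/g_k\le\Psi_0$, while $\|a_k\|,\|b_k\|\le1$. These bounds control the matrix barriers and their derivatives on a ball of inverse polynomial radius.

The matrix $(\lambda I-K)^{-1}$ is nonnegative and its entries add up to $\Phi_0$, so its norm is at most $\Psi_0$. By (13), each released row satisfies $cV_i\le\sqrt n\,\beta_i$, and hence $\beta_i\le\ell_i^2\le(1+\sqrt n)\beta_i$. Thus $\ell_i(\xi+s)/\ell_i(\xi)$ and $\beta_i(\xi+s)/\beta_i(\xi)$ are polynomials in $s$ of degree at most two, with constant term one and coefficients $O(n)$.

All the terms of $K$ are entrywise nonnegative. Therefore, on a ball of inverse polynomial radius, the first three derivatives of each entry of $K$ are bounded by a polynomial in $n$ times that entry. This controls $\Phi_0$. Finally, active indices have $|\xi_k|<1-\kappa$, so $\xi$ stays in the open cube. □

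**Signing Algorithm**

**Step 0:** *Initial setup.* Take the initial state above.

**Step 1:** *Reduction.* Apply R1–R4 until none applies. If $\mathcal A=\emptyset$, return $\sigma_k=\operatorname{sign}\xi_k$ for all $k$.

**Step 2:** *Gradient step.* If $\partial\Psi/\partial\omega_k>1/4$ for some variable $\omega_k$, decrease that variable by $1/(4L)$ and go to Step 4.

**Step 3:** *Negative curvature step.* Compute an allowed rational direction $\chi$ with

$$\|\chi\|\le1,\qquad\nabla\Psi^\top\chi\le0,\qquad\chi^\top\nabla^2\Psi\,\chi\le-\frac1{2L}.$$

Add $\chi/(2L^2)$ to the variables.

**Step 4:** *Rounding.* Round the variables to a fixed dyadic grid of inverse polynomial mesh, moving the point by at most $L^{-8}$. Go to Step 1.

**Theorem 3.2.** *Under (5), the algorithm runs in time polynomial in the input size and $1/\varepsilon$. It returns $\sigma\in\{-1,1\}^n$ such that*

$$\Big\|\sum_k\sigma_ka_ka_k^\top\Big\|\le401\varepsilon,\qquad \Big\|\sum_k\sigma_kb_kb_k^\top\Big\|\le401\varepsilon,\qquad \|R\sigma\|_\infty\le2500\varepsilon.$$

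*Proof.* At Step 3, Theorem 2.3 shows that the Hessian restricted to the allowed subspace has an eigenvalue at most $-1/L$. An approximate eigenvector, projected onto this rational subspace and given the proper sign, provides $\chi$ in polynomial time.

By Taylor's theorem and Lemma 3.1, Step 2 decreases $\Psi$ by at least $1/(32L)$, and Step 3 decreases it by at least $1/(24L^5)$. Step 4 increases it by at most $L^{-7}$. Admissibility is preserved throughout. So each iteration gains at least $1/(25L^5)$, and there are at most $25L^5\Psi_0\le L^6$ iterations.

The rules are applied polynomially many times, since sets only shrink and each row is released once. After the first step the variables lie on the grid. Each $\alpha_i-1$ is a combination of the entries of $E_i$ whose coefficients are differences of grid values. Hence all numbers have polynomial size.

An index leaves a set $J$ either with $\omega_k\ge1$, or with $g_k>0$ at the moment when $\xi_k$ becomes fixed. So at the end $\omega_k\ge\xi_k$ for all $k$ in the first barrier, and

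$$\sum_k\xi_ka_ka_k^\top\preceq\sum_k\omega_ka_ka_k^\top\prec400\varepsilon I.$$

The other three barriers give the corresponding inequalities. As $|\sigma_k-\xi_k|\le\kappa\le\varepsilon$, the first two bounds follow.

Now fix a row of $E$. It is eventually released, since $V_i=0$ at the end. While it is held, $E_i\xi$ changes only at Step 4, by a total of at most $\sqrt n\,L^{-2}\le1/20$. After its release, the changes made by indices while they belong to $J_i$ add up to $1-\ell_i<1$.

An index that leaves $J_i$ by R1 does not move again. If it leaves by R4, then at that moment

$$|E_{ik}|\le f_{ik}\sqrt{c/V_i}\le2\sqrt c\,\big(\sqrt{V_i}-\sqrt{V_i-f_{ik}}\big).$$

These bounds telescope to at most $2\sqrt c\sqrt{1/(4c)}=1$. Each such index moves by at most $2$ afterwards, so together they contribute at most $2$. Passing from $\xi$ to $\sigma$ adds at most $n\kappa/800<1/20$. Therefore $E_i\sigma\le3.1$ for every row, and $\|R\sigma\|_\infty\le2480\varepsilon$. □

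## 4. Computation of feasible solutions

In relative coordinates, a sign $\sigma_k$ changes a pair from $(1,1)$ to $(1+\sigma_k,1-\sigma_k)$. The resulting residual must be absorbed by variables that remain positive. These variables depend on the signs, so the Newton correction is not linear in $\sigma$, and Theorem 3.2 does not apply to it.

To restore linearity we split the pairs into two groups. The first group is rounded while the second absorbs the residual. Then the second is rounded while the surviving variables of the first absorb the residual.

### 4.1. Rounding with minimum-norm corrections

The pairs of indices are $\{k,n+k\}$, $k=1,\dots,n$. The indices larger than $2n$ are called *unpaired*.

**Theorem 4.1.** *Let $P$ be a rational orthogonal projector on $\mathbb R^N$ with $P_{jj}\le\varepsilon^2$ for $j\le2n$, where $0<\varepsilon\le10^{-5}$. Put $\gamma=3\cdot10^4\varepsilon$. In time polynomial in the input size and $1/\varepsilon$ one can compute four vectors $u$ with average $e$, each having the following properties:*

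*(a) $P(u-e)=0$;*

*(b) in every pair one entry of $u$ is zero and the other lies in $[2-\gamma,2+\gamma]$, and the unpaired entries lie in $[1-\gamma,1+\gamma]$;*

*(c) every $t$ in the range of $P$ satisfies*

$$\sum_{j>2n}t_j^2+2\sum_{j\le2n,\ u_j>0}t_j^2\ge(1-\gamma)\|t\|^2.$$

*Proof.* Let $p_j=Pe_j$, $a_k=p_k$, $b_k=p_{n+k}$ and $U=\sum_{j>2n}p_jp_j^\top$. Then $\|a_k\|,\|b_k\|\le\varepsilon$ and

$$U+\sum_k(a_ka_k^\top+b_kb_k^\top)=P.$$

For a set $T$ of indices, let $P_T$ be the matrix with columns $p_j$, $j\in T$. If $P_TP_T^\top\succeq\mu P$ with $\mu>0$, then $P_TP_T^\dagger=P$ and $\|P_T^\dagger\|\le\mu^{-1/2}$.

*Splitting.* Apply Theorem 3.2 with $R=0$. The signs divide the pairs into sets $I_1$ and $I_2$ such that

$$U+\sum_{k\in I_l}(a_ka_k^\top+b_kb_k^\top)\succeq(\tfrac12-401\varepsilon)P,\qquad l=1,2. \tag{15}$$

*First rounding.* Let $T$ contain the unpaired indices and both indices of each pair in $I_2$. By (15), $\|P_T^\dagger\|\le2$. Let $R$ have the columns $P_T^\dagger(a_k-b_k)$, $k\in I_1$. Their norms are at most $4\varepsilon$. Theorem 3.2, applied on $I_1$ with parameter $4\varepsilon$, gives signs with

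$$\Big\|\sum_{k\in I_1}\sigma_k(a_ka_k^\top-b_kb_k^\top)\Big\|\le3208\varepsilon,\qquad\|R\sigma\|_\infty\le10^4\varepsilon\le0.1. \tag{16}$$

Let $\Delta$ be equal to $(\sigma_k,-\sigma_k)$ on each pair of $I_1$ and to $-R\sigma$ on $T$. Then $P\Delta=0$. Let $\bar u$ be either of the vectors $e\pm\Delta$. On each pair of $I_1$ it equals $(2,0)$ or $(0,2)$.

*Second rounding.* Let $T'$ contain the unpaired indices and the positive member of each pair of $I_1$ in $\bar u$. By (15) and (16),

$$P_{T'}P_{T'}^\top\succeq\big[\tfrac12(\tfrac12-401\varepsilon)-1604\varepsilon\big]P\succeq\tfrac19P.$$

Let $R'$ have the columns $P_{T'}^\dagger(\bar u_ka_k-\bar u_{n+k}b_k)$, $k\in I_2$. Their norms are at most $3\cdot2.2\,\varepsilon\le7\varepsilon$. Theorem 3.2, applied on $I_2$ with parameter $7\varepsilon$, gives signs with

$$\Big\|\sum_{k\in I_2}\sigma'_k(a_ka_k^\top-b_kb_k^\top)\Big\|\le5614\varepsilon,\qquad\|R'\sigma'\|_\infty\le17500\varepsilon. \tag{17}$$

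Let $\Delta'$ be equal to $(\sigma'_k\bar u_k,-\sigma'_k\bar u_{n+k})$ on each pair of $I_2$, to $-R'\sigma'$ on $T'$, and to zero elsewhere. Then $P\Delta'=0$.

The two choices of $\bar u$ give four vectors $u=\bar u\pm\Delta'$. Their average is $e$ and they satisfy (a). Their positive paired entries differ from $2$ by at most $17500\varepsilon$ in $I_1$, and by at most $20000\varepsilon$ in $I_2$. Their unpaired entries differ from $1$ by at most $27500\varepsilon$. This proves (b).

Finally, by (16) and (17), the matrix $U+2\sum_{j\le2n,\,u_j>0}p_jp_j^\top$ differs from $P$ by at most $8822\varepsilon$ in norm. Since $p_j^\top t=t_j$ on the range of $P$, (c) follows. □

### 4.2. Simple and target feasible solutions

We can now prove the main result.

**Theorem 4.2.** *Let $(z^0,y^0)$ be a given rational interior solution of (1) at which every $x_k$ and every $w_k$ has leverage at most $10^{-10}$. A deterministic polynomial-time algorithm computes four solutions of (1)–(2) whose average is $(z^0,y^0)$. Moreover:*

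*(a) in each solution, exactly one variable of every pair is positive, and it lies between $1.7$ and $2.3$ times its initial value; also $0.7v^0\le v\le1.3v^0$;*

*(b) if $[M\ C]$ has full row-rank, then so does the Jacobian of the equations in (1)–(2) at each of the four solutions;*

*(c) for every linear or concave function $\varphi$, one of the four solutions satisfies $\varphi(z,y)\le\varphi(z^0,y^0)$.*

*Proof.* Apply Theorem 4.1 with $\varepsilon=10^{-5}$. Put $z=Z_0u$ and define $y$ by (3). This map is affine, so the four images average to $(z^0,y^0)$. Feasibility, (a) and (c) follow.

To prove (b), take a linear dependence among the rows of the Jacobian. Let $\pi$ be its coefficients on the linear equations and $\vartheta_k$ its coefficients on the products. The gradient of $x_kw_k$ is a nonzero multiple of the coordinate vector of the zero member of the pair. Hence $C^\top\pi=0$, and $t=Z_0M^\top\pi\in\mathcal R$ vanishes at all the positive variables. By Theorem 4.1(c), $t=0$. So $\pi=0$, and then $\vartheta=0$. □

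Part (b) is the rank hypothesis of the local convergence theory in [3]. Part (c) solves the target problem of [3], for such objectives, for every target at least $\varphi(z^0,y^0)$. Smaller leverage allows one to approach other points of the relaxation.

**Corollary 4.3.** *Let $\varphi$ be linear, and let the complementary variables have leverage at most $\delta$ at a given interior point $(z^0,y^0)$. Let $(z^\ast,y^\ast)$ be a given solution of (1) with $x^\ast\le\Lambda x^0$ and $w^\ast\le\Lambda w^0$, where $\Lambda\ge1$. For every rational $\eta\in(0,1]$ with $\eta\ge10^5\Lambda\sqrt\delta$, one can compute in polynomial time a solution of (1)–(2) such that*

$$\varphi(z,y)\le(1-\eta)\varphi(z^\ast,y^\ast)+\eta\,\varphi(z^0,y^0).$$

*Proof.* Consider the point $(1-\eta)(z^\ast,y^\ast)+\eta(z^0,y^0)$. Each component of its $z$-part is at least $\eta$ times its initial value. Each complementary component is at most $\Lambda$ times its initial value. By (4), the complementary variables have leverage at most $\Lambda^2\delta/\eta^2\le10^{-10}$ there. Apply Theorem 4.2. □

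If $(z^\ast,y^\ast)$ minimizes $\varphi$ over the relaxation, the computed solution is within $\eta[\varphi(z^0,y^0)-\varphi(z^\ast,y^\ast)]$ of the global minimum of the MPCC.

### 4.3. Blocks of complementary variables

Suppose now that $\{1,\dots,N\}$ is partitioned into blocks of arbitrary sizes, and consider

$$Mz+Cy=q,\qquad z\ge0,\qquad\text{at most one }z_j\text{ is positive in each block}. \tag{18}$$

**Theorem 4.4.** *Let a solution $(z^0,y^0)$ of the equations with $z^0>0$ be given. Let rational weights $\theta_j>0$ also be given, whose sum on each block is at most one. Assume that*

$$t_j^2\le10^{-14}\,\theta_j^2\sum_{l=1}^N t_l^2/\theta_l\qquad\text{for all }t\in\mathcal R\text{ and all }j. \tag{19}$$

*Then, for every linear $\varphi$, a solution of (18) with $\varphi(z,y)\le\varphi(z^0,y^0)$ can be computed in deterministic polynomial time.*

*Proof.* We define $y$ by (3) throughout. Write $\delta=10^{-14}$ and $\|t\|_\theta^2=\sum_lt_l^2/\theta_l$.

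Replace $z_j$ by the sum of $m_j=\lceil N\theta_j\rceil$ variables, each with initial value $z_j^0/m_j$. A block now has at most $2N$ variables. Choose $T$ with $2N\le2^T<4N$. Complete each block to $2^T$ variables by adding positive variables with zero column and zero cost.

A vector $t\in\mathcal R$ becomes a vector with $m_j$ entries equal to $t_j/m_j$. By (19), the square of each entry is at most $\delta\|t\|_\theta^2/N^2$. Also by (19), the indices with $\theta_j<1/N$ contribute at most $\delta\|t\|_\theta^2$ to $\|t\|_\theta^2$. The other indices have $m_j\le2N\theta_j$. Hence $\sum_jt_j^2/m_j\ge\|t\|_\theta^2/(4N)$. So all leverages in the new system are at most $4\delta/N\le16\delta\,2^{-T}$.

We perform rounds $l=1,\dots,T$, with

$$\varepsilon_l=10^{-6}(3/4)^{T-l},\qquad\gamma_l=3\cdot10^4\varepsilon_l.$$

In round $l$ we pair the remaining variables inside each block and apply Theorem 4.1. We keep the best of the four points and delete its zero variables.

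To prevent the growth of the numbers, we then enclose each surviving value in an interval whose endpoints have ratio at most $1+\gamma_l/10$. The ratios of the surviving values to the initial ones lie in $[1,3^T]$. So the endpoints can be taken as the initial value times dyadic numbers with $O(\log 2N)$ bits. We replace the point by a vertex that minimizes $\varphi$ subject to the equations and these bounds. Its size is polynomial in the original input, and $\varphi$ has not increased.

By (4) and Theorem 4.1(b),(c), round $l$ multiplies the largest leverage by at most

$$\frac{2}{1-\gamma_l}\Big(\frac{2+\gamma_l}{2-\gamma_l}\Big)^2\Big(1+\frac{\gamma_l}{10}\Big)^4\le2\exp(4\gamma_l).$$

Since $4\sum_l\gamma_l\le0.48<\ln2$, induction shows that the leverages before round $l$ are at most $16\delta\,2^{l-T}\le\varepsilon_l^2$. Thus Theorem 4.1 applies in every round. Each round takes polynomial time because $1/\varepsilon_l\le4\cdot10^6N$. After $T$ rounds one variable remains in each block, which gives a solution of (18). □

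Weights satisfying (19) exist when the $\ell_1$ Lewis weights [8] of $\mathcal R$ are positive and add up to at most $10^{-14}$ on each block: divide them by $10^{-14}$. For blocks of size $b$ with uniform weights, (19) says that every leverage is at most $10^{-14}/b$.

## 5. Examples and limits of the hypothesis

By (4), the hypothesis of Theorem 4.2 holds if $MZ_0$ has full row-rank and its complementary columns have norm at most $10^{-5}$ times its smallest singular value.

It also holds for sparse systems. Let $M$ be the node–arc incidence matrix of a network, with $z^0=e$, $q=Me$ and no free variables. The leverage of an arc is then its effective resistance. This is at most $2/\lambda_2$, where $\lambda_2$ is the second smallest eigenvalue of the Laplacian. The theorem therefore covers arbitrarily large expanders of sufficiently large fixed degree, for every pairing of the arcs into conflicts.

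Random choices of the zero variables cannot replace the algorithm. Take $r$ disjoint groups of $b$ pairs, with the equation $\sum x_k=b$ for each group. At $z^0=e$ all leverages are at most $1/b$. A uniformly random choice is feasible with probability $(1-2^{-b})^r$, which tends to zero as $r$ grows for every fixed $b$.

The order $1/b$ for blocks of size $b$ cannot be improved. Take one block of even size $b$, and require the variables in each half to add up to $b/2$. All leverages at $e$ equal $2/b$, and (18) has no solution.

Finally, the constant in Theorem 4.2 cannot exceed $1/2$.

**Theorem 5.1.** *For every fixed $\delta>1/2$, deciding whether (1)–(2) has a solution is NP-complete, even when an interior point with all leverages at most $\delta$ is given.*

*Proof.* The set of zero variables is a certificate that can be checked by linear programming.

Let $c_1,\dots,c_l$ be the positive integers of an instance of Partition. Append $2b$ copies of $1+\sum_kc_k$, and call the resulting vector $\bar c$. Any signing of $\bar c$ with zero sum must balance the copies among themselves, so the answer does not change. Consider

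$$x_k+w_k=2\ \text{ for all }k,\qquad\sum_k\bar c_k(x_k-w_k)=0.$$

The nonnegative complementary solutions correspond to the signings with zero sum. The point $x=w=e$ is interior and the rows are mutually orthogonal. Hence $x_k$ and $w_k$ have leverage

$$\frac12+\frac{\bar c_k^2}{2\|\bar c\|^2}\le\frac12+\frac1{4b},$$

which is at most $\delta$ for a large fixed $b$. □

## 6. Conclusions

For affine constraints, a constant bound on the leverages at a given interior point guarantees that the complementarity problem is feasible. Solutions that are strictly complementary and lose nothing in a linear objective can then be computed in polynomial time. The largest valid constant lies between $10^{-10}$ and $1/2$. We have not optimized it, and we make no claim about practical performance. It remains open to determine this constant, to find a point of small leverage whenever one exists, and to treat nonlinear constraints.

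## References

[1] Akbas and Sra. Preprint on Boolean small-ball inequalities in discrepancy theory, 2026. Quoted from memory.

[2] W. AlAli, X. Jiang, and J. Peng. A relaxation and rectification (ReCR) framework for systems with linear and complementary constraints: theoretical foundation, algorithms and numerical experiments. arXiv:2606.28563, 2026.

[3] R. Andreani, J. J. Júdice, J. M. Martínez, and T. Martini. Feasibility problems with complementarity constraints. *European Journal of Operational Research*, 249:41–54, 2016.

[4] N. Bansal, D. Dadush, and S. Garg. An algorithm for Komlós conjecture matching Banaszczyk's bound. *SIAM Journal on Computing*, 48:534–553, 2019.

[5] I. Bárány and S. Onn. Colourful linear programming and its relatives. *Mathematics of Operations Research*, 22:550–567, 1997.

[6] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41:1704–1721, 2012.

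[7] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

[8] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *Proceedings of STOC*, 183–192, 2015.

[9] M. E.-Nagy and L. A. Végh. Handicap reduction for linear complementarity problems. arXiv:2605.10701, 2026.

[10] Ezeunala and Jiang; Kathuria. Separate preprints on polynomial-time algorithms for the Kadison–Singer problem, 2026. Quoted from memory.

[11] Guo, Fang, and Lu. Preprints on the Komlós problem and on vector balancing in polynomial time, 2026. Quoted from memory.

[12] J. J. Júdice. Optimization with linear complementarity constraints. *Pesquisa Operacional*, 34:559–584, 2014.

[13] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science 538, Springer, 1991.

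[14] F. Lehner. Computing norms of free operators with matrix coefficients. *American Journal of Mathematics*, 121:453–486, 1999.

[15] Z. Q. Luo, J. S. Pang, and D. Ralph. *Mathematical Programs with Equilibrium Constraints*. Cambridge University Press, 1996.

[16] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182:327–350, 2015.

[17] W. Mulzer and Y. Stein. Computational aspects of the colorful Carathéodory theorem. arXiv:1412.3347.

[18] Exact Tverberg partitions and colorful Carathéodory in polynomial time. arXiv:2612.17339, 2026.

[19] Centerpoints, Tverberg partitions and colorful choices via Forster decomposition. arXiv:2612.19446, 2026.
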